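# Reward-Augmented Data Replaces the Regularizer in Direct Preference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-augmented DPO relabels each preference pair with goal scores and trains a goal-conditioned policy. Its known guarantee is a suboptimality of order $N^{-1/2}$, and it requires an added supervised regularizer and a convex reward class. We show that, for the quadratic goal reward, suitably labeled augmented data makes both unnecessary and gives a faster rate. Suppose that pairs are drawn from a reference policy that reaches the goal with probability $\alpha$, and that scores within a prompt are not concentrated. With score-dependent label smoothing, every minimizer of the plain DPO loss over a class $\mathcal F$ has suboptimality $O(\log|\mathcal F|/(\alpha N))$, which is minimax optimal. Without goals, the same task can take exponentially many samples in the inverse accuracy, even with exact rating gaps. For hard labels with $K$ Gaussian goals per response, we determine the dependence on $N$, $K$ and $\alpha$ up to logarithms. When the top goal is out of reach, lowering it at inference time gives a minimax optimal first-order bound against every policy of bounded density ratio.

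## 1 Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) fits a policy to comparisons without training a separate reward model. It can place almost all of its mass on a response that the data never tested. For this reason it fails under *partial coverage*, where only the target policy is assumed to be represented in the data (Song et al., 2024; Huang et al., 2024). The usual remedy is to build pessimism into training.

Zhang et al. (2025) proposed changing the data instead. Each scored pair becomes two comparisons, in which each response wins when the goal equals its own score. Their main theorem bounds the suboptimality at the top goal by

$$
\frac1{\sqrt N}\Big\{\tfrac{\sqrt6}{4}(1+e^B)^2(C^2+1)\,\iota+\mathbb E_x\,\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\Big\}.\tag{1}
$$

Here $B$ is the reward range, $C$ is a coverage coefficient, and $\iota^2$ is a log-covering number that includes the confidence level. The theorem concerns DPO with a supervised fine-tuning (SFT) regularizer, which their experiments do not use. It assumes a convex reward class, and their quadratic goal rewards do not form one. The bound also matches that of Liu et al. (2024) for data without goals, so it shows no benefit from augmentation.

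We prove that augmentation itself provides the protection that the regularizer was added for. Plain DPO on augmented data achieves a partial-coverage guarantee over an arbitrary class of score functions. The rate improves from $N^{-1/2}$ to $N^{-1}$, and one trained model satisfies the bound for all attainable goals at once. Lower bounds show that the rate is optimal and that removing the goals can slow it to $1/\log^2N$.

Our hypotheses are not weaker than those of (1) on every instance. We use the quadratic form of the reward, and we measure coverage through the reference policy. Some change is unavoidable, because no learner beats $C/\sqrt N$ under the coefficient $C$ alone (Proposition A.6(d)). For on-policy data with score-valued goals, our attainability condition follows from the density-ratio condition that Zhang et al. give for bounding $C$.

## 2 Background

A judge assigns a score $r(x,y)\in[0,1]$ to a response $y$ for a prompt $x$. The top goal is $g^\star=1$. For test prompts $x\sim d_0$, define

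$$
L(\pi)=\mathbb E_{x\sim d_0,\;y\sim\pi}\,(1-r(x,y))^2 .
$$

The performance measure in (1) is $J=-L$, so the suboptimality of $\hat\pi$ against $\pi$ is $L(\hat\pi)-L(\pi)$. Scores in $[0,r_{\max}]$ are first divided by $r_{\max}$. This multiplies our bounds by $B=r_{\max}^2$ and is the only reason that no exponential factor appears.

**Goal-Conditioned Policies.** Let $\mathcal F$ be a class of score functions. Each $f\in\mathcal F$ defines the reward $R_f(x,y,g)=-(g-f(x,y))^2$ and the policy

$$
\pi_f(y\mid x,g)=\frac{\pi_{\rm ref}(y\mid x)\,e^{-(g-f(x,y))^2/\beta}}{Z_f(x,g)},
$$

where $Z_f$ normalizes. This reward class is not convex once $\mathcal F$ has two elements. Indeed, the average of $R_{f_1}$ and $R_{f_2}$ has maximum $-(f_1-f_2)^2/4$ over $g$, whereas each $R_f$ has maximum zero.

**Direct Alignment with Goals.** The DPO loss of $\pi_f$ on the record "$y\succ y'$ at goal $g$" is $-\log\sigma(\Delta_f(g))$, where $\sigma$ is the logistic function and

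$$
\Delta_f(g)=(g-f(x,y'))^2-(g-f(x,y))^2 .
$$

## 3 Goal-Conditioning Prevents Over-Optimization

### 3.1 Limitations of Fitting Reward Differences

Table 1 shows how a method that fits only differences can fail. The rare response usually does not appear among $N$ pairs. The candidate $f$ then has the same differences as $r$ on all the data, although it ranks the worst response first.

| Response | top | near | low | rare |
|---|---|---|---|---|
| $\pi_{\rm ref}$ | $1/4$ | $1/4$ | $1/2-1/(8N)$ | $1/(8N)$ |
| $r$ | $1$ | $1-t$ | $1/2$ | $0$ |
| $f$ | $3/4$ | $3/4-t$ | $1/4$ | $1$ |

*Table 1: An instance with $t=1/(4\log(8N))$.*

The policy proportional to $\pi_{\rm ref}e^{f/\beta}$ favors the rare response when $\beta$ is small. When $\beta$ is large, it cannot separate the top response from the near one.

### 3.2 Two Goals Determine the Scores

Augmentation changes this in two ways. First, $\Delta_f(g)$ is affine in $g$. Its slope gives the difference of the two predicted scores, and its root gives their midpoint. Matching it at two goals therefore determines both scores, unless they are tied.

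Second, the weight $e^{-(g-f)^2/\beta}$ never exceeds one. If responses of mass $\alpha$ are correctly predicted to reach the goal, they already have the largest possible weight. A mispredicted set of mass $m$ can then receive probability at most $m/\alpha$, however small $\beta$ is.

## 4 Method

We start from $N$ scored pairs $(x,y,y')$ and consider two labelings.

- **Smoothed labels.** Keep the two records of Zhang et al.: $y\succ y'$ at goal $r(x,y)$, and $y'\succ y$ at goal $r(x,y')$. Give each the cross-entropy target $\sigma(d^2)$, where $d=r(x,y)-r(x,y')$.
- **$K$ Gaussian goals.** Draw $K$ independent goals from $\mathcal N(r(x,y),1/2)$ for each response, and record that response as the winner at each. The labels are hard. The case $K=1$ is the relabeling step of their Algorithm 1 with a Gaussian labeling distribution. It also describes a judge with Gaussian noise.

Training minimizes the DPO loss alone and returns $\hat\pi=\pi_{\hat f}$. It uses neither $d_0$ nor an SFT policy.

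At inference time we either prompt with $g^\star$ or apply **goal back-off** with a parameter $W\ge1$. Back-off draws $g$ from the upper $1/W$ tail of the density proportional to $Z_{\hat f}(x,\cdot)$, and then samples $y\sim\hat\pi(\cdot\mid x,g)$. It needs the distribution of $\hat f$ under $\pi_{\rm ref}$, but no further labels.

**Theorem 4.1 (Informal version).** *Let $r\in\mathcal F$, and let the pairs be drawn from $\pi_{\rm ref}$ on prompts from $d_0$. For suitable $\beta$, the following hold with high probability.*

1. *Suppose that $\pi_{\rm ref}$ attains $g^\star$ with probability at least $\alpha$ at every prompt, and that scores within a prompt are not concentrated. Prompting with $g^\star$ gives*
$$
L(\hat\pi)\lesssim\frac{\iota^2}{\alpha N}\ \ \text{(smoothed labels)},\qquad
L(\hat\pi)\lesssim\frac{\iota^2}{\alpha N}+\sqrt{\frac{\iota^2\log(e/\alpha)}{\alpha NK}}\ \ \text{(Gaussian goals)}.
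$$
2. *With Gaussian goals and neither extra condition, the back-off policy $\hat\pi_W$ satisfies, for every $\pi\le W\pi_{\rm ref}$,*
$$
L(\hat\pi_W)-L(\pi)\lesssim\frac{W\iota^2}{N}+\sqrt{\frac{L(\pi)\,W\iota^2}{NK}} .
$$

*The smoothed-label bound and the back-off bound are minimax optimal up to constants.*

Appendix A.4 gives the formal statements, which also allow off-policy data.

For a direct comparison with (1), recall that Zhang et al. bound $C$ by the supremum $W_0$ of the ratio of $d_0\otimes\pi^\star\otimes\pi_{\rm sft}$ to the law of the records at goal $g^\star$. With on-policy pairs and score-valued goals, $W_0<\infty$ means

$$
\pi^\star(y\mid x)\,\pi_{\rm sft}(y'\mid x)\le W_0\,\pi_{\rm ref}(y\mid x)\,\pi_{\rm ref}(y'\mid x)\,\mathbf 1\{r(x,y)=1\}.
$$

Summing over $y$ and $y'$ gives $\alpha\ge1/W_0$. Suppose also that no score has more than half of the reference mass at any prompt. Then smoothed labels give $O(W_0\iota^2/N)$ in place of the $N^{-1/2}$ bound (1), with no regularizer and no convexity.

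## 5 Related Work

**Alignment under Partial Coverage.** Existing $N^{-1/2}$ guarantees use confidence sets (Zhan et al., 2023), value or SFT regularizers (Liu et al., 2024; Cen et al., 2024), a $\chi^2$ link (Huang et al., 2024), or pessimistic aggregation (Barla et al., 2026). The failure of plain DPO is due to Song et al. (2024) and Huang et al. (2024). Table 1 adapts their idea to exact gaps and an attainable top score. Zhao et al. (2025) obtain fast rates for regularized objectives, while ours concern the unregularized one. First-order offline bounds are known for pessimistic distributional methods (Wang et al., 2023). To our knowledge, our bounds are the first of either the partial-coverage or the first-order kind for training with the DPO loss alone.

**Preference Optimization with Scores.** Score-dependent soft targets appear in Adler et al. (2024), and regression on reward gaps in Fisch et al. (2024). Xiao et al. (2024) calibrate reward levels with an extra loss. The closest analysis is that of Viano et al. (2026), who use rating gaps to remove the exponential factor. Their likelihood-based method has rate $N^{-1/2}$, and their bounds require all-policy coverage unless a $\chi^2$ regularizer is added.

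**Conditional Policies.** Reward conditioning was studied by Kumar et al. (2019). Brandfonbrener et al. (2022) analyze its supervised form under a return-coverage condition like our $\alpha$. Sarangi and Sinha (2026) compare contrastive training with success conditioning for binary rewards. Using several goals per sample comes from hindsight replay (Andrychowicz et al., 2017). Our Gaussian labeling is an instance of ranking-based noise-contrastive estimation (Ma and Collins, 2018). Goal back-off implements a quantilizer (Taylor, 2016); Huang et al. (2025) analyze related inference-time methods.

## 6 Conclusion

Comparisons at two goals identify score levels, and an attainable goal limits how much a wrong prediction can be rewarded. Together these facts give plain DPO an optimal guarantee under partial coverage. The results are statistical: they assume realizability and successful minimization of the loss, and they do not count the cost of computing $Z_{\hat f}$. They do not cover hard labels at deterministic goals, where the labels do not follow a Bradley–Terry model.

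## References

- Adler et al. (2024). Nemotron-4 340B technical report. arXiv:2406.11704.
- Andrychowicz et al. (2017). Hindsight experience replay. NeurIPS.
- Barla, Nevali, Viano, Cevher (2026). Provably avoiding over-optimization in Direct Preference Optimization without knowing the data distribution. arXiv:2602.06239.
- Brandfonbrener et al. (2022). When does return-conditioned supervised learning work for offline reinforcement learning? arXiv:2206.01079.
- Cen et al. (2024). Value-incentivized preference optimization. arXiv:2405.19320.
- Fisch et al. (2024). Robust preference optimization through reward model distillation. arXiv:2405.19316.
- Huang et al. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- Huang et al. (2025). Is Best-of-N the best of them? arXiv:2503.21878.
- Kumar, Peng, Levine (2019). Reward-conditioned policies. arXiv:1912.13465.
- Liu et al. (2024). Provably mitigating overoptimization in RLHF. arXiv:2405.16436.
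- Ma, Collins (2018). Noise contrastive estimation and negative sampling for conditional models. EMNLP.
- Rafailov et al. (2023). Direct preference optimization. NeurIPS.
- Sarangi, Sinha (2026). Learning from failures: When contrastive post-training beats success conditioning. arXiv:2611.39411.
- Song et al. (2024). The importance of online data: Understanding preference fine-tuning via coverage. NeurIPS.
- Taylor (2016). Quantilizers: A safer alternative to maximizers for limited optimization. AAAI Workshops.
- Viano et al. (2026). Direct Preference Optimization with rating information. arXiv:2602.00603.
- Wang, Zhou, Wu, Kallus, Sun (2023). The benefits of being distributional: Small-loss bounds for reinforcement learning. NeurIPS.
- Xiao et al. (2024). Cal-DPO: Calibrated direct preference optimization for language model alignment. NeurIPS.
- Zhan, Uehara, Kallus, Lee, Sun (2023). Provable offline preference-based reinforcement learning. arXiv:2305.14816.
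- Zhang, S., et al. (2025). Reward-augmented data enhances direct preference alignment of LLMs. ICML. arXiv:2410.08067.
- Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy. Annals of Statistics.
- Zhao et al. (2025). Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051.

## A Theory

### A.1 Concepts

The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $c,c_0,c_1$ denote positive universal constants. Fix an integer $K\ge1$ and $\delta\in(0,1/e]$. Put

$$
\phi(t)=\min\{1,Kt^2\},\qquad \varepsilon=\frac1{NK},\qquad \iota^2=\log\frac{\mathcal N_\varepsilon(\mathcal F,\|\cdot\|_\infty)}{\delta},
$$

where $\mathcal N_\varepsilon$ is the covering number. Since $\sqrt\phi$ is subadditive,

$$
\phi(s+t)\le2\phi(s)+2\phi(t).\tag{2}
$$

For smoothed labels, $K$ is only a parameter of the analysis and may be chosen freely.

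### A.2 Theoretical Formulation

The triples $(x_i,y_i,y_i')$, $i\le N$, are i.i.d. from a distribution $\mu$. We call the data *on-policy* if $\mu=d_0\otimes\pi_{\rm ref}\otimes\pi_{\rm ref}$.

Let $\mathcal L(f)$ be the sum of the DPO losses over all augmented records. For smoothed labels, a record with margin $\Delta$ in favor of its winner contributes

$$
-\sigma(d^2)\log\sigma(\Delta)-\sigma(-d^2)\log\sigma(-\Delta).
$$

Let $\hat f$ be any element of $\mathcal F$ with $\mathcal L(\hat f)\le\mathcal L(r)$. Every minimizer qualifies, and the condition does not involve $\beta$.

For a function $f$ and a triple $(x,y,y')$, write

$$
b=f(x,y)-r(x,y),\qquad b'=f(x,y')-r(x,y'),\qquad d=r(x,y)-r(x,y').
$$

Set $\omega=d^2$ for Gaussian goals and $\omega=\mathbf 1\{d\ne0\}$ for smoothed labels.

### A.3 Assumptions for Theoretical Analysis

**Assumption A.1 (Realizability).** The class $\mathcal F$ consists of measurable functions into $[0,1]$, contains $r$, and has $\mathcal N_\varepsilon<\infty$.

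**Assumption A.2 (Coverage of the reference policy).** The numbers $T,T'\ge1$ satisfy, for all $f\in\mathcal F$,

$$
\mathbb E_{d_0\otimes\pi_{\rm ref}}\,\phi(b)\le T\,\mathbb E_\mu[\omega\,\phi(b)],\qquad
\mathbb E_{d_0\otimes\pi_{\rm ref}\otimes\pi_{\rm ref}}\,\phi(b-b')\le T'\,\mathbb E_\mu\,\phi(b-b').
$$

Each result uses only the coefficient appearing in it.

For on-policy data we can take $T'=1$ and $T=1/v$, where $v=\inf_{x,y}\mathbb E[\omega\mid x,y]$. For Gaussian goals, $v\ge\inf_x\operatorname{Var}_{\pi_{\rm ref}}r(x,\cdot)$. For smoothed labels, $v\ge1/2$ if no score has reference mass above $1/2$ at any prompt. For off-policy data the coefficients depend on $\mathcal F$, and they can be finite even when no training response attains the goal.

### A.4 Theoretical Results

**Theorem A.3 (Fixed goals).** *Under Assumptions A.1 and A.2, for either labeling, the following holds with probability at least $1-\delta$. For all $\beta>0$, all $\alpha\in(0,1]$, and all measurable $g:\mathcal X\to[0,1]$ such that*

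$$
\pi_{\rm ref}\big(|r(x,y)-g(x)|\le\sqrt\beta\ \big|\ x\big)\ge\alpha\quad\text{for $d_0$-almost every }x,
$$

*we have*

$$
\mathbb E_{x\sim d_0,\;y\sim\hat\pi(\cdot\mid x,g(x))}\big(g(x)-r(x,y)\big)^2
\lesssim\beta\log\frac e\alpha+\Big(1+\frac1{K\beta}\Big)\frac{T\iota^2}{\alpha N}.
$$

Taking $g\equiv1$ bounds $L(\hat\pi)$, and hence the suboptimality against every policy. If the goal is attained exactly with probability at least $\alpha$, optimizing $\beta$ gives the Gaussian bound of Theorem 4.1. Taking $K=N$ and $\beta=1/N$ gives $O(T\iota^2/(\alpha N))$, because $\log(e/\alpha)\le1/\alpha$. This last choice needs no knowledge of $\alpha$.

**Theorem A.4 (Goal back-off).** *Under Assumptions A.1 and A.2, use $K$ Gaussian goals and $\beta\le1/(NK)$. With probability at least $1-\delta$, for all $W\ge1$ and all policies $\pi\le W\pi_{\rm ref}$,*

$$
L(\hat\pi_W)-L(\pi)\lesssim\frac{T'W\iota^2}{N}+\sqrt{\frac{L(\pi)\,T'W\iota^2}{NK}} .
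$$

*For smoothed labels the same holds with $T$ in place of $T'$. In that case, $K=N$ gives $O(TW\iota^2/N)$ for every value of $L(\pi)$.*

**Theorem A.5 (Minimax lower bound).** *Let $W\ge4$ and $L_0\in[0,1/16]$, and let $S\ge1$ be an integer with $SW\le N$. For every learner that observes the pairs and their $K$ Gaussian goals, there is an on-policy instance with $|\mathcal F|\le2^S$, $v\ge1/64$, and an optimal policy $\pi^\star\le W\pi_{\rm ref}$ with $L(\pi^\star)\le L_0$, on which*

$$
\mathbb E\,L(\hat\pi)-L(\pi^\star)\gtrsim\frac{SW}{N}+\sqrt{\frac{L_0SW}{NK}} .
$$

*For $L_0=0$ this holds even if the learner observes exact scores, and the goal is then attained with probability $\alpha=1/W$.*

For a finite class, integrating the upper bounds over $\delta$ gives bounds in expectation with $\iota^2$ replaced by $1+\log|\mathcal F|$. These match Theorem A.5.

**Proposition A.6 (What cannot be removed).** *Each statement holds on an instance with $|\mathcal F|=2$. In (a)–(c) the data are on-policy and $v\gtrsim1$.*

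*(a) Goals. There is an instance with $\alpha=1/4$ on which, with probability at least $3/4$, every loss that depends only on predicted differences within observed pairs has a minimizer $f$ with the following property. For all $\beta>0$, the policy proportional to $\pi_{\rm ref}e^{f/\beta}$ has $L\gtrsim1/\log^2(8N)$.*

*(b) Attainability at a fixed goal. There is an instance with $\pi^\star\le4\pi_{\rm ref}$ on which, with probability at least $3/4$, a minimizer of $\mathcal L$ prompted with $g^\star$ has suboptimality $\gtrsim1/\log(8N)$ for all $\beta>0$.*

*(c) The dependence on $K$. Let $N\ge3$, $\alpha\le1/4$ and $K\le c\alpha N/\log N$. There is an instance attaining $g^\star$ with probability $\alpha$ on which, with probability at least $c$, the unique minimizer for $K$ Gaussian goals prompted with $g^\star$ has $L\gtrsim(\alpha NK\log N)^{-1/2}$ for all $\beta>0$.*

*(d) The change of coverage measure. Let $K=1$ and $0<C\le\sqrt{2N}$. Every learner has expected suboptimality $\gtrsim C/\sqrt N$ on some instance with $L(\pi^\star)=0$ whose coverage coefficient, in the sense of (1), is at most $C$.*

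### A.5 Proof of Theorem A.3

Work on the event of Lemma A.8 below. Fix $x$ and write $g=g(x)$. Let $\|\cdot\|$ be the norm of $L_2(\pi_{\rm ref}(\cdot\mid x))$, and put

$$
A_f(y)=\exp\!\big(-(g-f(x,y))^2/(2\beta)\big).
$$

Then $\pi_f/\pi_{\rm ref}=A_f^2/\|A_f\|^2$, and the hypothesis gives $\|A_r\|^2=Z_r\ge\alpha/e$.

**Stability of the policy.** The map $t\mapsto e^{-t^2/(2\beta)}$ takes values in $[0,1]$ and is $\beta^{-1/2}$-Lipschitz. With $b$ the error of $\hat f$, it follows that

$$
(A_{\hat f}-A_r)^2\le\min\{1,b^2/\beta\}\le\Big(1+\frac1{K\beta}\Big)\phi(b).
$$

By the triangle inequality,

$$
H_x:=\Big\|\frac{A_{\hat f}}{\|A_{\hat f}\|}-\frac{A_r}{\|A_r\|}\Big\|\le\frac{2\|A_{\hat f}-A_r\|}{\|A_r\|}.
$$

Only the true normalizer appears in the denominator. Therefore

$$
H_x^2\le\frac{4e}{\alpha}\Big(1+\frac1{K\beta}\Big)\mathbb E_{\pi_{\rm ref}}\phi(b).\tag{3}
$$

**From stability to loss.** Let $L_x(f)=\mathbb E_{\pi_f}(g-r)^2$. Since $|g-r|\le1$, the triangle inequality gives $\sqrt{L_x(\hat f)}\le\sqrt{L_x(r)}+H_x$. Moreover,

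$$
0\le\mathrm{KL}(\pi_r\|\pi_{\rm ref})=-L_x(r)/\beta-\log Z_r,
$$

so $L_x(r)\le\beta\log(e/\alpha)$. Hence $L_x(\hat f)\le2\beta\log(e/\alpha)+2H_x^2$.

Average over $x\sim d_0$ and apply (3), Assumption A.2 and Lemma A.8. The event of that lemma does not depend on $\beta$, $\alpha$ or $g$. ∎

### A.6 Proof of Theorem A.4

Let $Q$ be the law under which

$$
x\sim d_0,\qquad y,y'\sim\pi_{\rm ref}(\cdot\mid x),\qquad \xi\sim\mathcal N(0,\beta/2),\qquad g=\hat f(x,y)+\xi,
$$

with $y,y',\xi$ independent given $x$. Put $\mathcal E=\mathbb E_Q\phi(b-b')$, where $b,b'$ are the errors of $\hat f$. For Gaussian goals, Lemma A.8 gives $\mathcal E\lesssim T'\iota^2/N$. For smoothed labels, (2) gives $\mathcal E\le4\mathbb E_Q\phi(b)\lesssim T\iota^2/N$.

**Back-off as conditioning.** Under $Q$ and given $x$, the density of $g$ is proportional to $Z_{\hat f}(x,g)$. Given $(x,g)$, the law of $y$ is $\hat\pi(\cdot\mid x,g)$. Thus back-off corresponds to the law $\hat Q$ with density $W\mathbf 1\{g\ge t(x)\}$ relative to $Q$, where $Q(g\ge t(x)\mid x)=1/W$.

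The comparator corresponds to the law $Q^\pi$ with density $\rho=\pi(y\mid x)/\pi_{\rm ref}(y\mid x)\le W$. Both densities have conditional mean one given $(x,y')$.

Let $\psi(s)=\min\{1,(1-s)_+\}$, which is nonincreasing and 1-Lipschitz. Put $G=g-b'$. Pointwise,

$$
\big(W\mathbf 1\{g\ge t(x)\}-\rho\big)\big(\psi(G)^2-\psi(t(x)-b')^2\big)\le0 .
$$

Taking expectations gives

$$
\mathbb E_{\hat Q}\,\psi(G)^2\le\mathbb E_{Q^\pi}\,\psi(G)^2.\tag{4}
$$

**Replacing predicted scores by true scores.** We have $G-r(x,y)=b-b'+\xi$. Let $F$ be the event $K(b-b')^2>1$. Both $\hat Q$ and $Q^\pi$ are bounded by $WQ$. Under either law, therefore,

$$
\Pr(F)\le W\mathcal E,\qquad \mathbb E\big[(G-r)^2\mathbf 1_{F^c}\big]\le\zeta^2:=W\Big(\frac{\mathcal E}K+\frac\beta2\Big).
$$

The second bound uses that $\xi$ is centered and independent of $(b,b')$ under $Q$.

Write $\hat L=L(\hat\pi_W)$ and $L=L(\pi)$, and note that $\psi(r)=1-r$. On $F^c$ use

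$$
-2\psi(r)|G-r|\le\psi(G)^2-\psi(r)^2\le2\psi(r)|G-r|+(G-r)^2,
$$

and on $F$ use $0\le\psi\le1$. Cauchy–Schwarz gives

$$
\hat L\le\mathbb E_{\hat Q}\psi(G)^2+W\mathcal E+2\zeta\sqrt{\hat L},\qquad
\mathbb E_{Q^\pi}\psi(G)^2\le L+W\mathcal E+2\zeta\sqrt L+\zeta^2 .
$$

**Concluding the proof.** We may assume $\Gamma=\hat L-L>0$. Combine the last display with (4), and use $\sqrt{\hat L}\le\sqrt L+\sqrt\Gamma$ and $2\zeta\sqrt\Gamma\le\Gamma/2+2\zeta^2$. This yields

$$
\Gamma\le4W\mathcal E+6\zeta^2+8\zeta\sqrt L .
$$

Substituting the bound on $\mathcal E$ and $\beta\le1/(NK)$ proves the theorem. ∎

### A.7 Proof of Theorem A.5

We use Assouad's method. There are $S$ prompts of mass $p$ each, and one further prompt carries any remaining mass. Each prompt has two *candidates*, each of reference mass $1/W$. It also has two *fillers*, of scores $0$ and $1/2$, which share the remaining mass equally. Each filler has mass at least $1/4$, so $v\ge1/64$ for either labeling.

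For $\theta\in\{1,2\}^S$, candidate $\theta_j$ at prompt $j$ has score $s_1$, and the other candidate has score $s_2<s_1$. The further prompt has a known better candidate. Let $\mathcal F$ consist of these $2^S$ score functions, and draw $\theta$ uniformly.

Suppose that changing one coordinate of $\theta$ changes the law of the data by at most $1/2$ in total variation. A response drawn from the learned policy at prompt $j$ defines a test of $\theta_j$. It therefore differs from candidate $\theta_j$ with average probability at least $1/4$.

**First term.** Take $s_1=1$, $s_2=0$ and $p=W/(8N)$. A candidate of prompt $j$ occurs in the data with probability at most $4Np/W=1/2$. This bounds the total variation, even when exact scores are observed. Every wrong response has loss at least $1/4$. The expected suboptimality is thus at least $Sp/16=SW/(128N)$.

**Second term.** Put $t=\sqrt{SW/(8NK)}$. If $t>\sqrt{L_0}$, the first term already dominates the second. Otherwise take

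$$
p=1/S,\qquad s_1=1-\sqrt{L_0},\qquad s_2=s_1-t\ge1/2 .
$$

The KL divergence between $\mathcal N(s_1,1/2)$ and $\mathcal N(s_2,1/2)$ is $t^2$. Neighboring instances therefore have divergence $2N\cdot\frac2{SW}\cdot Kt^2=1/2$, and Pinsker's inequality bounds their total variation by $1/2$. Every wrong response has excess loss at least $2t\sqrt{L_0}$. The expected suboptimality is at least $t\sqrt{L_0}/2$.

Choosing the harder of the two families proves the theorem. ∎

### A.8 Proof of Proposition A.6

**(a)** Use Table 1 with $\mathcal F=\{r,f\}$. With probability at least $3/4$ the rare response is unseen, and $f$ is then a minimizer.

If $\beta\ge t$, the near response has at least $e^{-1}$ times the probability of the top response. If $\beta<t$, the rare response has at least $(2N)^{-1}e^{1/(4t)}=4$ times that probability. In both cases the top response has probability at most $3/4$. All other responses have loss at least $t^2$, so $L\ge t^2/4$.

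**(b)** Keep $f$ and $\pi_{\rm ref}$ from Table 1. Let the true score equal $f$ except on the rare response, where it is $0$. If that response is unseen, $f$ is a minimizer.

Under $\pi_f(\cdot\mid x,1)$, the near-to-top probability ratio is $e^{-(t/2+t^2)/\beta}\ge e^{-3}$ when $\beta\ge t/4$. The rare-to-top ratio is $(2N)^{-1}e^{1/(16\beta)}\ge4$ when $\beta<t/4$. Every response other than the top one has excess loss at least $t/2$, which proves the claim.

**(c)** Let $\kappa$ be a small universal constant, fixed below, and set

$$
p=\kappa(\alpha NK\log N)^{-1/2},\qquad \tau^2=p\log N,\qquad m=\frac1{8Np}.
$$

If $c\le(\kappa/100)^2$, then $\alpha Np\ge100$, $m\le\alpha$ and $p\le\tau^2\le1/4$.

There are two prompts, each with a top response of score $1$ and mass $\alpha$.

- The first prompt has mass $1-p$. It has a near response of score $1-\sqrt p$ and mass $\alpha$.
- The second prompt has mass $p$. It has a rare response of score $0$ and mass $m$.

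At both prompts, fillers of scores $0$ and $1/2$ share the remaining mass equally. Let $f$ agree with $r$ except at the second prompt, where it assigns $1-\tau$ to the top response and $1$ to the rare one. Take $\mathcal F=\{r,f\}$.

*The policy $\pi_f$ is poor for every $\beta$.* If $\beta\ge p$, its top response at the first prompt has probability at most $3/4$, so $L\ge(1-p)p/4$. If $\beta<p$, its top response at the second prompt has unnormalized mass at most $\alpha/N\le m$, so $L\ge p/8$.

*The loss prefers $f$ with constant probability.* Let $n_0$ count the top–filler pairs at the second prompt. It is binomial with mean between $\alpha Np$ and $2\alpha Np$. With probability at least $1/2$, the rare response is unseen and $1\le n_0\le16\alpha Np$. Condition on such a sample of pairs. Only those $n_0$ pairs contribute to $\mathcal L(f)-\mathcal L(r)$.

They supply $n=Kn_0$ independent rounds of two goals $(g,g')$, drawn for the top response and the filler respectively. If the filler has score $s'$ and the top response is predicted to have score $a$, round $j$ has loss

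$$
F_j(a)=-\log\sigma\big((g-s')^2-(g-a)^2\big)-\log\sigma\big((g'-a)^2-(g'-s')^2\big).
$$

By identity (7) below, $\mathbb EF_j(a)$ is a cross-entropy that is minimized over real $a$ at $a=1$. Hence $\mathbb EF_j'(1)=0$. The variable $F_j'(1)$ is nonconstant, has finite fourth moment, and has one of two fixed laws, according to whether $s'$ is $0$ or $1/2$. Also $|F_j''|\lesssim1+g^2+g'^2$ on $[0,1]$. Taylor's theorem gives

$$
\mathcal L(f)-\mathcal L(r)=-\tau V+U,\qquad V=\sum_jF_j'(1),\qquad \mathbb E|U|\lesssim n\tau^2 .
$$

We have $\mathbb EV^2\asymp n$ and $\mathbb EV^4\lesssim n^2$. Hölder's inequality gives $\mathbb EV_+=\frac12\mathbb E|V|\gtrsim\sqrt n$. The Paley–Zygmund inequality then gives $\Pr(V\ge c_1\sqrt n)\ge c_1$.

Finally, $n\tau^2\le16\kappa^2$. For small enough $\kappa$, Markov's inequality gives $\Pr(|U|\ge c_1\tau\sqrt n)\le c_1/2$. Thus $\mathcal L(f)<\mathcal L(r)$ with unconditional probability at least $c_1/4$.

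**(d)** The coefficient in (1) is the supremum over $f$ of

$$
\frac{\mathbb E_{d_0,\pi^\star}(R_r-R_f)(x,y,1)-\mathbb E_{d_0,\pi_{\rm sft}}(R_r-R_f)(x,y,1)}{\big(\mathbb E(\Delta_f-\Delta_r)^2\big)^{1/2}},
$$

where the denominator averages over augmented records.

Let $t=(2N)^{-1/2}$. Training uses one fixed pair, whose scores are $(1/2+t/2,\,0)$ in one instance and $(1/2-t/2,\,0)$ in the other. A separate test prompt has two responses, with scores $(1,\,1-\sqrt{Ct})$ in the first instance and the reverse in the second. Both $\pi_{\rm ref}$ and $\pi_{\rm sft}$ are uniform.

The numerator is $Ct$. The function $\Delta_f-\Delta_r$ has slope $\pm2t$, and the goal has variance at least $1/2$. The denominator is therefore at least $\sqrt2\,t$, and the coefficient is at most $C$.

The two data laws have KL divergence $Nt^2=1/2$. By the testing argument of Section A.7, the expected suboptimality is at least $Ct/4$ on one of them. ∎

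### A.9 Technical Lemmas

Fix a pair and a function $f$ with values in $[0,1]$. Let $s=r(x,y)$, $s'=r(x,y')$ and $\bar s=(s+s')/2$. Put $u=f(x,y)-f(x,y')=d+b-b'$. Expanding the squares gives

$$
\Delta_f(g)-\Delta_r(g)=2(b-b')(g-\bar s)-u(b+b').\tag{5}
$$

Define $D_f=(b-b')^2+u^2(b+b')^2$. Since $|d|\le1$ and $|b+b'|\le2$,

$$
2|db|=\big|u(b+b')-(b-b')(b+b')+d(b-b')\big|\le|u(b+b')|+3|b-b'|\le\sqrt{10D_f}.
$$

Consequently,

$$
(b-b')^2\le D_f,\qquad d^2b^2\le\tfrac52D_f.\tag{6}
$$

**Lemma A.7 (Information in one pair).** *Let $g\sim\mathcal N(s,1/2)$ and $g'\sim\mathcal N(s',1/2)$ be independent, and put*

$$
\Lambda=\sqrt{\frac{\sigma(\Delta_f(g))}{\sigma(\Delta_r(g))}},\qquad
\Lambda'=\sqrt{\frac{\sigma(-\Delta_f(g'))}{\sigma(-\Delta_r(g'))}} .
$$

*Then $\mathbb E[\Lambda\Lambda']\le e^{-2c_0D_f}$.*

*Proof.* Let $q,q'$ be the two Gaussian densities and $\bar q$ their average. Since $q/q'=e^{\Delta_r}$,

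$$
q=2\bar q\,\sigma(\Delta_r),\qquad q'=2\bar q\,\sigma(-\Delta_r).\tag{7}
$$

It follows that $\frac12(\mathbb E\Lambda+\mathbb E\Lambda')=\int\bar q\,A$, where

$$
A=\sqrt{\sigma(\Delta_f)\sigma(\Delta_r)}+\sqrt{\sigma(-\Delta_f)\sigma(-\Delta_r)}\le1 .
$$

On $I=[\bar s-1,\bar s+1]$, both margins lie in $[-4,4]$ and $\bar q\gtrsim1$. There,

$$
1-A\ge\tfrac18\big(\sigma(\Delta_f)-\sigma(\Delta_r)\big)^2\ge\tfrac18\sigma'(4)^2(\Delta_f-\Delta_r)^2 .
$$

By (5),

$$
\int_I(\Delta_f-\Delta_r)^2=\tfrac83(b-b')^2+2u^2(b+b')^2\ge2D_f .
$$

Hence $\int\bar q\,A\le1-c_0D_f$. Independence and the arithmetic–geometric mean inequality give $\mathbb E[\Lambda\Lambda']\le(1-c_0D_f)^2\le e^{-2c_0D_f}$. ∎

**Lemma A.8 (Recovery of scores).** *With probability at least $1-\delta$, every $f\in\mathcal F$ with $\mathcal L(f)\le\mathcal L(r)$ satisfies $\mathbb E_\mu[\omega\phi(b)]\lesssim\iota^2/N$. For Gaussian goals it also satisfies $\mathbb E_\mu\phi(b-b')\lesssim\iota^2/N$.*

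*Proof.* Take an $\varepsilon$-net of size $\mathcal N_\varepsilon$ with values in $[0,1]$. Let $\tilde f$ be a net point within $\varepsilon$ of $f$, with errors $\tilde b,\tilde b'$.

**Empirical error for Gaussian goals.** We use the standard exponential-moment argument for likelihoods (T. Zhang, 2006). Conditionally on the pairs, Lemma A.7 gives, for each net point,

$$
\mathbb E\exp\Big\{\tfrac12\big(\mathcal L(r)-\mathcal L(\tilde f)\big)+2c_0K\sum_{i\le N}D_{\tilde f}(i)\Big\}\le1 .
$$

By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all net points satisfy

$$
2c_0K\sum_iD_{\tilde f}(i)\le\tfrac12\big(\mathcal L(\tilde f)-\mathcal L(r)\big)+\log(4\mathcal N_\varepsilon/\delta).
$$

Replacing $f$ by $\tilde f$ changes the loss of a record by at most $4\varepsilon(|g|+1)\le4\varepsilon(2+|\xi|)$, where $\xi$ is the Gaussian noise in its goal. Since $\mathbb Ee^{|\xi|}\le2e^{1/4}\le e$, the $2NK$ noises satisfy

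$$
\sum|\xi|\le2NK+\log(4/\delta)
$$

with probability at least $1-\delta/4$. Thus $\mathcal L(\tilde f)-\mathcal L(r)\le24+4\log(4/\delta)$, and so $K\sum_iD_{\tilde f}(i)\lesssim\iota^2$. By (6),

$$
\sum_i\omega_i\phi(\tilde b_i)\lesssim\iota^2,\qquad \sum_i\phi(\tilde b_i-\tilde b_i')\lesssim\iota^2.\tag{8}
$$

**Empirical error for smoothed labels.** Each record's loss is uniquely minimized when its margin equals $d^2$, which is the margin of $r$. So $\mathcal L(f)\le\mathcal L(r)$ forces the affine function (5) to vanish at both $s$ and $s'$, for every observed pair.

If $d\ne0$, that function vanishes identically. Then $b=b'$, $u=d$ and $b+b'=0$, whence $b=b'=0$. It follows that

$$
\sum_i\omega_i\phi(\tilde b_i)\le NK\varepsilon^2\le1,
$$

which is the first bound in (8).

**Population error.** If $V\in[0,1]$, then $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$. For i.i.d. copies, Markov's inequality therefore gives

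$$
N\,\mathbb EV\le2\sum_iV_i+2\log(1/\delta')
$$

with probability at least $1-\delta'$. Apply this to $\omega\phi(\tilde b)$ and $\phi(\tilde b-\tilde b')$ for every net point, with $\delta'=\delta/(4\mathcal N_\varepsilon)$. Each available bound in (8) then yields a population bound of order $\iota^2/N$ for $\tilde f$.

By (2), passing from $\tilde f$ to $f$ costs a factor of two and an additive term of at most $8K\varepsilon^2\le8/N$. The failure probabilities sum to at most $\delta$. ∎
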